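# The Approximability of Open-World Semi-Supervised Clustering with Unequal Class Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open-world semi-supervised learning, unlabeled nodes must be divided among seen and novel classes whose variances can be very different. The classical criterion for such data is the geometric mean of the class scales, which corresponds to the likelihood of spherical Gaussians with separate variances. We determine how well it can be optimized when the labels must be respected and the number of classes is unbounded. Let $\gamma$ bound both the diameter of the data divided by the smallest permitted scale, and the ratio between the label counts of two seen classes. In any metric, we obtain approximation ratio $(\log\log\gamma)^{O(1)}$ in randomized time $n^{O(\log^2\gamma)}$, with no extra clusters. For every large fixed $\gamma$, ratio $(\log\log\gamma)^{\Omega(1)}$ is NP-hard in general metrics. For Euclidean data with $\gamma\le n$, no quasi-polynomial algorithm beats $(\log\log n)^{\Omega(1)}$ unless 3SAT has randomized $2^{M^{o(1)}}$-time algorithms. Under that assumption, for polynomially bounded $\gamma$ and dimension $d$ at least the logarithm of the number of classes, the optimal quasi-polynomial-time error in the semi-supervised Gaussian log-likelihood is $\Theta(d\log\log\log n)$ per node. The lower bounds use unequal label counts.

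## I. Introduction

Open-world semi-supervised learning (open-world SSL) asks for a classification of unlabeled nodes when only some classes have labels [1]–[3]. Wang et al. [1] observed that training makes seen classes more compact than novel ones, and that this variance imbalance harms the K-Means step that produces the predictions. They analyzed two Gaussian classes whose standard deviations differ by a factor below two. They then designed OpenIMA to reduce the imbalance of the embedding.

With more classes, good separation does not remove the problem. Take three equally large classes, each uniform on an interval of the line. Two have standard deviation $1$ and means $2\alpha$ apart, where $\alpha\ge2$. The third is far away and has standard deviation $\sigma$. Compare the true partition with the one that merges the first two classes and halves the third.

- The K-Means costs are $(2+\sigma^2)/3$ and $(2+2\alpha^2+\sigma^2/4)/3$. K-Means prefers the wrong partition whenever $\sigma\ge2\alpha$, however large $\alpha$ is.
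- The size-weighted geometric means of the standard deviations are $\sigma^{1/3}$ and $((1+\alpha^2)\sigma/2)^{1/3}$. This criterion prefers the true partition for every $\sigma$.

So part of the damage comes from the K-Means objective. This leads to the question we study: *once the objective allows unequal variances, how well can any efficient method optimize it while respecting the labels?*

Labels change the structure of this problem. A cluster that must contain a distant labeled set cannot be compact, and its smallest possible scale depends on how many labels it has. Seen classes thus behave like local resources of different strengths, for which the unlabeled nodes compete.

Our contributions are as follows. The parameter $\gamma$ is the range in Definition 1.

- We give a randomized $(\log\log\gamma)^{O(1)}$-approximation for arbitrary data in any metric. The ratio does not depend on the number of classes or the dimension. The time is polynomial for fixed $\gamma$ and quasi-polynomial for $\gamma=n^{O(1)}$.
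- We prove that a power of $\log\log\gamma$ is necessary in general metrics, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- We prove the corresponding bound for Euclidean data of polynomial range, under an assumption weaker than the randomized Exponential Time Hypothesis. For this we construct hard constraint systems that can be laid out in Euclidean space with short constraints and sparsely populated balls.

Both lower bounds use seen classes with different numbers of labels. All results treat the node representations as given.

## II. Related Work

### A. Open-World Semi-Supervised Learning

ORCA [2] and OpenIMA [1] control the variance imbalance during training. OpenIMA clusters without labels and aligns clusters with classes afterwards. GCD [3] instead forces labeled nodes into the clusters of their classes, which is the constraint used here. Sun et al. [4] analyze how labels change a spectral representation. These works do not study the approximability of the clustering step.

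### B. Clustering with Unequal Variances

Our objective is, up to a variance floor and the choice of centers, that of Banfield and Raftery [5]. The closest guarantees on arbitrary data concern the unlabeled case. Arora and Kannan [6] give a constant-factor approximation when all variances are equal. Blömer, Brauer and Bujna [7] allow unequal variances and obtain approximation schemes whose time is exponential in the number of classes.

Likelihood maximization for spherical mixtures is NP-hard [8], and Euclidean K-Means is APX-hard [9]. Algorithms such as that of Liu and Li [10] assume that the data are drawn from a separated mixture. We know of no published counterpart of our bounds for the labeled problem.

### C. Related Techniques

The role of labels resembles the movement costs of mobile facility location [11] and the prescribed radii of non-uniform $k$-center [12]. Our algorithm combines the random partitions of Calinescu, Karloff and Rabani [13], dynamic programming over a hierarchical decomposition as in [14], and the Shapley–Folkman argument [15]. The new step is to partition only where the data grow slowly, and to use convexity everywhere else.

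Routing constraints through a network is an established PCP technique [16], [17]. Our network must be Euclidean and hence has sparse cuts, so we use a different soundness argument. The exact-cover construction is that of Garey and Johnson [18], with the three-copy device of Petrank [19].

## III. Preliminary

### A. Problem Definition

Let $V$ be a set of $n$ nodes with a metric $\rho$, such as embedding distance or graph distance. Distinct nodes may be at distance zero. We write $B(z,t)=\{x\in V:\rho(x,z)\le t\}$. The symbol $\log$ has base two.

There are $C$ seen classes, with disjoint nonempty labeled sets $L_1,\dots,L_C$. We allow $\bar C$ novel classes and put $K=C+\bar C\ge1$. Given a floor $\tau>0$, the *scale* of a nonempty set $A\subseteq V$ is

$$s(A)=\max\Big\{\tau,\ \min_{c\in V}\Big(\frac1{|A|}\sum_{x\in A}\rho(x,c)^2\Big)^{1/2}\Big\}.$$

**Problem 1 (Open-world clustering with unequal variances).** Find a partition $A_1,\dots,A_K$ of $V$, with $L_a\subseteq A_a$ for $a\le C$, that minimizes

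$$G=\prod_j s(A_j)^{|A_j|/n},\qquad\text{or equivalently}\qquad \Phi=\sum_j|A_j|\log s(A_j).$$

Novel clusters may be empty. The optimal values are $G^*$ and $\Phi^*$. An error of $en$ in $\Phi$ is a factor of $2^e$ in $G$.

### B. Measuring the Imbalance

Let $\kappa=\max_a|L_a|/\min_a|L_a|$, with $\kappa=1$ if there are no labels.

**Definition 1.** An instance has *range* $\gamma\ge16$ if all distances are at most $\gamma\tau$ and $\kappa\le\gamma$.

The range bounds the imbalance rate $s(A)/s(A')$ of any two clusters. For unit-norm embeddings and equal label counts, one can take $\gamma=\max\{16,2/\tau\}$.

## IV. Methodology

### A. Theoretical Results

Running times omit a factor polynomial in the input length.

**Theorem 1.** *There are absolute constants $c,c'>0$ such that the following hold.*

1. *A randomized algorithm runs in time $n^{O(\log\gamma\cdot\log2\kappa)}$ on instances of range $\gamma$. With probability at least $1-2^{-n}$, it returns a feasible partition with $G\le(\log\log\gamma)^{c'}G^*$.*
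2. *For every sufficiently large constant $\gamma$, it is NP-hard to approximate $G^*$ within $(\log\log\gamma)^c$ on general metric instances of range $\gamma$.*
3. *Suppose that 3SAT formulas of size $M$ cannot be decided in randomized time $2^{M^{o(1)}}$. Then no randomized algorithm running in time $2^{(\log n)^{O(1)}}$ approximates $G^*$ within $(\log\log n)^c$ on Euclidean instances of range at most $n$.*

*Points 2 and 3 allow unequal label counts and hold for every fixed $\bar C\ge0$.*

For $V\subset\mathbb R^d$, let $f_j$ be the density of $\mathcal N(\mu_j,\sigma_j^2I/d)$, where $\sigma_j\ge\tau$. Given mixing weights $w_j$, the semi-supervised log-likelihood is

$$\sum_{a\le C}\sum_{x\in L_a}\ln\big(w_af_a(x)\big)+\sum_{x\text{ unlabeled}}\ln\sum_{j\le K}w_jf_j(x).$$

**Corollary 1.** *Consider Euclidean instances with $d\ge\ln K$ and range $n^{O(1)}$. The log-likelihood can be maximized to within $O(d\log\log\log n)$ per node in randomized time $n^{O(\log^2n)}$. Under the assumption of point 3, no quasi-polynomial algorithm achieves error $o(d\log\log\log n)$.*

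**Interpretations.**

- Imbalance need not cost much. In the example of Section I with $\sigma=2\alpha$, the partition preferred by K-Means loses a factor polynomial in the imbalance rate. Our algorithm loses only a power of $\log\log\gamma$.
- For general label counts, the cost cannot be made constant. On the logarithmic scale of the likelihood, the upper and lower bounds agree up to a constant factor.

### B. Overview of the Algorithm

Rescale so that $\tau=1$, round $\gamma$ up to a power of two, and put $\Lambda=\log\gamma$. A *prototype* is a pair $(c,r)$ with $c\in V$ and $r\in\{1,2,4,\dots,\gamma\}$. The loss of a node is

$$\ell(x;c,r)=\log r+\rho(x,c)^2/r^2 .$$

Since $\frac12\log\max\{1,u\}\le u$ for $u\ge0$, every prototype satisfies

$$|A|\log s(A)\le\sum_{x\in A}\ell(x;c,r).\tag{1}$$

Conversely, every nonempty $A$ has a prototype with

$$r<2s(A),\qquad \sum_{x\in A}\rho(x,c)^2\le|A|r^2.\tag{2}$$

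We may assume $K\le n$. If $n\le\Lambda$, try all partitions. If $K\le\Lambda<n$, try all $K$-tuples of prototypes, which gives $\Phi\le\Phi^*+2n$ by (1) and (2). From now on $K>\Lambda$.

The algorithm rewrites the problem as an exchange of goods between agents. It arranges the agents in a random hierarchy of *blocks* and *pools*. It optimizes exactly over blocks and fractionally over pools, and then rounds.

### C. Objective Function

For a seen class $a$, let $q_a$ be the least power of two that is at least $|L_a|$. Choose $z_a\in L_a$ to minimize $U_a=\sum_{x\in L_a}\rho(x,z_a)^2$. For any $c\in V$, put $E=\sum_{x\in L_a}\rho(x,c)^2$. Then

$$U_a\le4E,\qquad |L_a|\rho(z_a,c)^2\le10E,\qquad E\le2U_a+2q_a\rho(z_a,c)^2.\tag{3}$$

The first inequality follows by comparing $z_a$ with the node of $L_a$ nearest to $c$. The others follow from the triangle inequality.

**Goods.** For each radius $r$ there is a good $\mathrm{service}(r)$ of weight $1/r^2$. For each $r$ and each value $q$ among the $q_a$, there is a good $\mathrm{label}(r,q)$ of weight $2q/r^2$. Matching one offered unit with one requested unit across distance $t$ costs $t^2$ times the weight of the good.

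**Agents.** Each agent has a location and chooses one option.

- An unlabeled node $x$ is located at $x$. It requests one unit of some $\mathrm{service}(r)$ at cost $\log r$, or it opts out at cost $\Lambda+1$.
- A seen class $a$ is located at $z_a$. It offers one unit of some $\mathrm{label}(r,q_a)$ at cost $|L_a|\log r+2U_a/r^2$.
- A *site* is located at a node $z$. At no cost, it opens any number of prototypes $(z,r)$. Each of them is either declared novel or requests one unit of some $\mathrm{label}(r,q)$. For each radius that it opens, the site may offer any integer amount of $\mathrm{service}(r)$. Its *load* is the total service offered.

The *state* of a set of agents lists its unmatched offers and requests of every good, its number of novel prototypes, and its total load. We use states in $\{0,\dots,n\}^D$, where $D=O(\Lambda\log2\kappa)=O(\Lambda^2)$.

**The hierarchy.** Put $P=D\Lambda^2$. Let $F$ be the least power of two above $c_0\log^2\Lambda$, and put

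$$\eta=96(1+\ln P)/F=O(1/\log\Lambda).$$

We choose the absolute constant $c_0$ so that $F\ge64$ and $\eta\le1/20$. Let $R_i=F^i$, and let $I$ be least with $R_{I-1}\ge4\gamma$. Then $I\le\Lambda$.

Unlabeled nodes and seen classes are blocks of level $0$, centered at their locations. For $i=1,\dots,I$, do the following, with independent randomness at each level.

1. Call a node $z$ *heavy* if $|B(z,R_i/2)|\le P|B(z,R_{i-1})|$. Choose a maximal set of heavy nodes with pairwise distances above $2R_{i-1}$. These are the *seeds*.
2. Order the seeds uniformly at random, and draw $\theta_i$ uniformly from $[R_i/16,R_i/8]$. Let $\pi_i(z)$ be the first seed within $\theta_i$ of $z$, or $\bot$ if there is none.
3. For each seed $y$, form a level-$i$ block with center $y$. Its children are the parentless blocks and pools of lower level whose centers $z$ have $\pi_i(z)=y$. Discard it if it has no children.
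4. Scan the nodes $y$ in decreasing order of $|B(y,R_i/2)|$, keeping those farther than $R_i$ from all nodes already kept. Every $z$ is then within $R_i$ of a kept $y$ with $|B(y,R_i/2)|\ge|B(z,R_i/2)|$. Make each remaining parentless level-$(i-1)$ block, with center $z$, a child of the level-$i$ pool centered at such a $y$.
5. If $i<I$, add a site $(z,i)$ at every node $z$, as a level-$i$ block centered at $z$.

At level $I$ there is one seed, and its block, the root, contains all agents. By induction, the agents of a level-$i$ block lie within $R_i/2$ of its center, and those of a level-$i$ pool lie within $2R_i$ of its center.

We impose a *load cap*: a level-$i$ block with center $z$ may have load at most $2|B(z,R_i)|$.

Every heavy node is within $2R_{i-1}\le\theta_i$ of a seed. So the blocks pooled in step 4 have centers that are not heavy. Hence every child of a level-$i$ pool with center $y$ satisfies

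$$\text{load}\le2|B(y,R_i/2)|/P.\tag{4}$$

The balls in (4) are disjoint for different pools of one level.

**The tables.** For each block $v$ and state $b$ we compute a cost $\mathrm{Tab}_v(b)$. It is infinite if $b$ violates the load cap. For an agent, it is the cost of the cheapest option with state $b$. For any other block, it is the least cost of reaching $b$ through three operations.

- *(i) Pool children.* Each child $u$ of each pool child of $v$ chooses a probability distribution over its states of finite cost, and pays the expectation of $\mathrm{Tab}_u$. The *stock* of a pool is the sum of the expected states of its children. Offers in one stock may be matched fractionally with requests in the same or another stock. The distance charged is the largest distance between agents of the two pools. What remains of all stocks must sum to an integer state. For each such state, this is a linear program.
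- *(ii) Block children.* Each block child $u$ of $v$ contributes one state $b_u$, at cost $\mathrm{Tab}_u(b_u)$.
- *(iii) Matching.* Integer numbers of the remaining offers and requests are matched. The distance charged is the diameter of the agents of $v$.

Let $Z$ be the least cost of a root state with no unmatched units and at most $\bar C$ novel prototypes. Section V-B turns it into a partition.

**Complexity Analysis.** There are $O(n\Lambda)$ blocks and $(n+1)^D$ states. Each linear program has size $n^{O(D)}$, and operation (ii) can process one child at a time. The total time is $n^{O(D)}$.

## V. Proof

### A. Proof Skeleton

For the first point, we show that $\mathbb EZ\le\Phi^*+O(n\log F)$ and that rounding loses at most $4n$. The probabilistic estimate is Lemma 1 in Section V-F.

Both lower bounds use Lemma 2 in Section V-G, which converts a geometrically laid out exact-cover instance into a clustering instance. A graph metric provides the layout for the second point. For the third, we construct a Euclidean layout. The lower-bound proofs use their own local notation.

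### B. Proof of the First Point of Theorem 1

Call a level $j\ge1$ *good* for a node $c$ if $\pi_j$ is constant on $B(c,3R_{j-1})$ and every $\pi_i$ with $i>j$ is constant on $B(c,3R_j)$. Level $I$ is always good. Let $j^*$ be the first good level that is at least $j$. Lemma 1 states that $\mathbb E[j^*-j]=O(\eta)$.

**Step 1: the table value is small.** Fix an optimal partition. For each nonempty cluster $A$, take a prototype $(c,r)$ satisfying (2). Let $i_A$ be least with $R_{i_A}\ge4r$, so that $1\le i_A<I$. The site $(c,i_A)$ will open one prototype for $A$, with a radius $r'\ge r$ chosen below.

Unlabeled nodes of $A$ farther than $\Lambda r$ from $c$ opt out. There are at most $|A|/\Lambda^2$ of them, and together they pay at most $|A|$. The other unlabeled nodes of $A$, and its class agent if $A$ is seen, are the *partners* of the site. Each partner exchanges one unit with it at radius $r'$.

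These choices respect the load caps. By (2), at least half of $A$ lies within $2r\le R_{i_A}/2$ of $c$. If a level-$i$ block with center $z$ contains the site, that half lies in $B(z,R_i)$. Since clusters are disjoint, the load of the block is at most $2|B(z,R_i)|$.

Consider a partner at distance $t$ from $c$. Let $j$ be the least level above $i_A$ with $R_{j-1}\ge t$. Then $j\le I$ and

$$R_j\le F^2\max\{t,4r\}.$$

Just before level $j^*$ is built, the partner and the site lie in parentless blocks or pools with centers in $B(c,3R_{j^*-1})$. The map $\pi_{j^*}$ takes one value on this ball.

- If the value is a seed, both agents enter the same level-$j^*$ block. We match them there in operation (iii), at charged distance at most $R_{j^*}$.
- If the value is $\bot$, both agents end this level in parentless pools of level at most $j^*$. The centers of these pools lie in $B(c,3R_{j^*})$, so by goodness the pools later become children of the same block. We match the agents there in operation (i), at charged distance at most $t+8R_{j^*}\le9R_{j^*}$.

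Let $g_A$ be the maximum of $j^*-j$ over the partners. Because $t\le\Lambda r$ for all but possibly one partner, $j$ takes only $O(\log\Lambda)$ values. These values do not depend on the random choices. Lemma 1 therefore gives $\mathbb Eg_A=O(\eta\log\Lambda)=O(1)$.

Choose $r'=\min\{\gamma,F^{2+g_A}r\}$. Every charged distance is at most $\gamma$ and at most $9F^{2+g_A}\max\{t,4r\}$. Its square divided by $r'^2$ is thus $O(1+t^2/r^2)$. By (2) and (3), the total cost associated with $A$ is at most

$$|A|\big(\log s(A)+(2+g_A)\log F+O(1)\big).$$

All states and partial sums used here are integral, with entries at most $n$. Summing over clusters gives

$$\mathbb EZ\le\Phi^*+O(n\log F).\tag{5}$$

**Step 2: rounding.** Trace the optimal root entry back through the tables. Whenever a linear program is met, fix the stock of each pool, and replace the distributions of its children by a basic optimal solution with that stock. There is one equation per child and $D$ further equations. So at most $D$ children of each pool use more than one state. Call these children *mixed*. Continue the traceback in all children that use a single state.

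For the analysis, also trace back every state used by a mixed block, and average the results. By induction over the tables, we obtain a distribution over options for each agent, together with a fractional matching of all expected offers to all expected requests. Its cost at the true distances is at most $Z$, since charged distances are upper bounds.

Call a site *firm* if it is not contained in, or equal to, a mixed block. A firm site has a single option. By (4), the expected load of all other sites together is at most

$$I\cdot D\cdot\frac{2n}{P}\le\frac{2n}{\Lambda}.\tag{6}$$

Open the prototypes of the firm sites. At most $\bar C$ of them are novel. Each of the others receives one full unit of label, fractionally, from the seen classes.

By (3), the loss of $L_a$ at such a prototype is at most the corresponding option cost plus matching cost. Any fraction of class $a$ sent to a site that is not firm can instead use a private prototype $(z_a,r)$, with loss at most its option cost. By integrality of bipartite matching, we can find an integral assignment of no greater cost. In it, every open prototype that is not novel has exactly one seen class, and every remaining seen class has a private prototype.

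Each unlabeled node now chooses its cheapest open prototype or opts out. Compared with the fractional matching, this costs at most $\Lambda+1$ extra per unit counted in (6), hence at most $3n$ extra in total.

Among the $K>\Lambda$ clusters, counting empty ones, some cluster has at most $n/(\Lambda+1)$ nodes. Put all nodes that opted out into it and give it radius $\gamma$. Each of its members then has loss at most $\Lambda+1$, so the total grows by at most $n$. By (1), the resulting feasible partition has $\Phi\le Z+4n$.

Together with (5), this gives $\mathbb E[\Phi-\Phi^*]=O(n\log\log\log\gamma)$. Since $\Phi-\Phi^*\ge0$, Markov's inequality gives twice this bound with probability at least $1/2$. Returning the best of $n$ independent runs proves the first point. ∎

### C. Proof of the Second Point of Theorem 1

A *cover instance* has $3m$ elements and a family of triples, with each element in one, two or three triples. It is *perfect* if it has $m$ disjoint triples. It is *$\varepsilon$-deficient* if every disjoint family has at most $(1-\varepsilon)m$ triples.

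Let $\alpha\ge2$, and let $T\ge\max\{12,\alpha\}$ be a multiple of $6$. An *$(\alpha,T)$-layout* is a pseudometric $\delta$ on the elements such that:

- every triple has diameter at most $2$;
- all distances are at most $T$;
- every ball of radius $2\alpha$ contains at most $T/6$ elements.

Given such a layout, Lemma 2 produces a clustering instance of range $2^{18T^2}$. For fixed $\varepsilon$ and large $\alpha$, its optimum separates the perfect case from the $\varepsilon$-deficient case by a factor $\alpha^{\Omega(1)}$.

**From formulas to cover instances.** A *gap formula* is a 3-CNF formula that is either satisfiable, or has a constant fraction of its clauses violated by every assignment. Distinguishing the two cases is NP-hard by the PCP theorem [20].

First replace each variable by one copy per occurrence, and join the copies by a constant-degree expander of equivalences. This preserves satisfiability and a constant gap, and bounds the number of occurrences [21].

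For a variable with $o$ occurrences, create a cycle of $2\max\{o,2\}$ inner elements. Each consecutive pair forms a triple with a new element, its *tip*. The tips are alternately positive and negative, and each occurrence receives its own tip of the right sign. For each clause create two private elements, which form a triple with the tip of each literal in the clause. Finally, take three copies of everything, and add a triple on the three copies of each tip.

Given a satisfying assignment, cover each cycle using the tips of the false sign. Cover each clause using a true literal, and cover the remaining tips across the copies. So the instance is perfect.

Conversely, suppose that a disjoint family misses $z$ elements. In the first copy, every fully covered cycle uses all tips of one sign; declare that sign false. A clause is then satisfied unless its private elements are missed or its chosen tip belongs to an incompletely covered cycle. So only $O(z)$ clauses are violated. The number of elements is proportional to the number of clauses. Unsatisfiable gap formulas therefore give $\varepsilon$-deficient instances, for an absolute $\varepsilon>0$.

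**The layout.** Join two elements if they share a triple. This graph has degree at most $6$. For an integer $\alpha\ge2$ put $T=6\cdot7^{2\alpha}$. The graph distance truncated at $T$ is an $(\alpha,T)$-layout.

Choose the largest $\alpha$ with $2^{18T^2}\le\gamma$. Then $\alpha=\Theta(\log\log\gamma)$. For fixed $\gamma$ and $\bar C$, Lemma 2 applies to all large cover instances and takes polynomial time. This proves the second point. ∎

### D. Proof of the Third Point of Theorem 1

Let the given 3SAT formula have size $M$, and put $L=\log M$. All estimates are for large $M$. We use two published results.

- **Low-error PCPs [22].** There are a constant $Q$ and a polynomial-time reduction from 3SAT to systems of constraints on $Q$ variables each, over an alphabet $\Sigma$ of size $2^{O(\sqrt L)}$. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, no assignment satisfies more than a fraction $\zeta=2^{-\Theta(\sqrt L)}$ of the constraints.
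- **Assignment testers [23].** A Boolean circuit can be converted in polynomial time into a 3-CNF formula on its inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance at least $\xi$ from all accepted inputs, then every extension violates an $\Omega(\xi)$ fraction of the clauses.

**Step 1: a regular system.** We may assume that the $Q$ variables of each constraint are distinct. On the occurrences of each variable, place a $J$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\lambda=\zeta/(Q\sqrt{|\Sigma|})$. Powers of constant-degree expanders give $J=2^{O(\sqrt L)}$.

Make the occurrences the new variables. Replace each constraint by $J^Q$ constraints, one for each way of substituting a neighbor for each of its occurrences. Every new variable lies in $J^Q$ constraints, and satisfiability is preserved.

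Fix an assignment. Let $\nu_v$ be the distribution of values on the occurrences of $v$, and $\nu_o$ the distribution on the neighbors of an occurrence $o$ of $v$. The eigenvalue bound gives $\mathbb E_o\|\nu_o-\nu_v\|_2^2\le\lambda^2$, so $\mathbb E_o\|\nu_o-\nu_v\|_1\le\zeta/Q$. Compare with drawing each original variable independently from $\nu_v$. It follows that, in the unsatisfiable case, at most a fraction $2\zeta$ of the new constraints hold.

By taking disjoint copies, assume that the number $N$ of constraints satisfies $\log N=\Theta(L)$.

**Step 2: routing in a small cube.** Put

$$t=2\lceil L^{1/4}\rceil,\qquad q=\lfloor N^{1/(t+2)}\rfloor.$$

Then $\log q=\Theta(L^{3/4})$ and $q^{t+2}\le N\le2q^{t+2}$. In particular, $q$ exceeds every quantity of size $2^{O(\sqrt L)}$ used below.

A *step* $(x,i,a)$ in $[q]^t$ overwrites coordinate $i$ of $x$ with $a$, possibly leaving $x$ unchanged. The *route* from $x$ to $y$ overwrites coordinates $1,\dots,t$ in order. Give each variable and each constraint an independent uniform *home* in $[q]^t$. Route each constraint to its $Q$ variables. With probability $1-o(1)$, both of the following hold.

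- (a) For every set $S$ of steps, if the route between two independent uniform points lies in $S$ with probability $p$, then at least a fraction $p^Q-\zeta$ of the constraints have all their routes in $S$.
- (b) At most $q^4$ routes visit any one point.

For (a), condition on the home of a constraint. Its routes are then independent, so by Jensen's inequality they all lie in $S$ with probability at least $p^Q$. Moving a variable affects $J^Q$ constraints, and moving a constraint affects one. The squares of these numbers sum to at most $2QJ^QN$. McDiarmid's inequality bounds the failure probability for a fixed $S$ by $\exp(-\zeta^2N/(QJ^Q))$. There are $2^{tq^{t+1}}$ sets $S$ and $N\ge q^{t+2}$, so a union bound applies.

For (b), divide the constraints into at most $QJ^Q$ families, each with pairwise disjoint variables. A constraint has a route through a given point with probability at most $Q(t+1)/q^t$. Within one family these events are independent, and their expected number is at most $2Q(t+1)q^2$. By the Chernoff bound, more than $q^3$ occur with probability at most $2^{-q^3}$. A union bound gives (b).

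**Step 3: routing in all directions.** Put $k=t^22^{t+1}$. A *frame* of $[q]^k$ consists of an ordered list of $t$ distinct coordinates and fixed values for the others. Each frame is a copy of $[q]^t$. Install a separate copy of the system in every frame, with the homes from Step 2.Each point keeps a register for each pair (frame, variable) such that a route to that variable visits the point. A point lies in at most $k^t\le q$ frames, so it has at most $q^5$ registers.

A step of $[q]^k$ *passes* if its endpoints agree on their common registers, and the registers of each endpoint satisfy all constraints with that home. If the system is satisfiable, all steps can pass.

We claim that otherwise more than half of the steps fail. Suppose that at least half pass. Let $W(x,y)$ be the probability that a uniform step from $x$ leads to $y$ and passes. The matrix $W$ is symmetric. Let $u$ be the constant unit vector. Since $t$ is even, the spectral theorem and Jensen's inequality give

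$$\langle u,W^tu\rangle\ge\langle u,Wu\rangle^t\ge2^{-t}.$$

Thus a $t$-step walk from a uniform point passes throughout with probability at least $2^{-t}$. It repeats a coordinate with probability at most $t^2/k=2^{-t-1}$. Conditioned on its frame, a walk without repetition is a route between independent uniform points. So in some frame the passing steps have $p\ge2^{-t-1}$.

In this frame, give each variable the value stored at its home. Every constraint whose routes all pass is satisfied. By (a), the satisfied fraction is at least $2^{-Q(t+1)}-\zeta>2\zeta$. This contradiction proves the claim.

**Step 4: a local cover instance.** Pad the registers of all points to one length. Encode them with an efficient systematic binary code of constant relative distance. For each step, a circuit of size $q^{O(1)}$ checks that the words at its endpoints are codewords and that the step passes.

Apply the assignment tester to each circuit. Repeat clauses so that all resulting formulas have the same size up to a factor of two, and take their conjunction.

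The conjunction is satisfiable if the system is. Otherwise, take any assignment and decode each word to a nearest codeword. More than half of the steps fail. The input of each failing step is at constant relative distance from all accepted inputs. Hence we have a gap formula.

Place the code bits of a point at that point, and the auxiliary variables of a step at its first endpoint. Now apply the construction of Section V-C. Copies of a variable, and their cycles and tips, inherit its position. The private elements of a clause take the position of one of its variables. Every triple then has Hamming diameter at most $1$, and each point of $[q]^k$ holds $q^{O(1)}$ elements.

**Step 5: the Euclidean layout.** Represent a point of $[q]^k$ by the concatenation of $k$ indicator vectors. Hamming distance $h$ becomes Euclidean distance $\sqrt{2h}$. Put $\alpha=\lfloor L^{1/16}\rfloor$. A ball of radius $2\alpha$ contains at most

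$$(kq+1)^{2\alpha^2}q^{O(1)}=2^{O(L^{7/8})}$$

elements, and the diameter is at most $\sqrt{2k}$. So we have a Euclidean $(\alpha,T)$-layout with $\log T=O(L^{7/8})$. Also $q^k\le3m\le q^{k+O(1)}$, which gives $m\ge T^2\bar C$.

Lemma 2 yields a Euclidean instance of range at most $n$, with $\log\log n=O(L^{7/8})$. Its gap is $\alpha^{\Omega(1)}\ge(\log\log n)^{\Omega(1)}$. The reduction, followed by any quasi-polynomial algorithm, takes time $\exp(2^{O(L^{7/8})})=2^{M^{o(1)}}$. This proves the third point. ∎

### E. Proof of Corollary 1

Let $\sigma(A)^2$ be the mean squared distance of $A$ from its mean, and put $s'=\max\{\tau,\sigma(A)\}$. Using the node nearest to the mean as center gives $s'\le s(A)\le\sqrt2s'$. The largest log-likelihood of $A$ under one permitted Gaussian is

$$|A|\Big(c_d-d\ln s'-\frac{d\,\sigma(A)^2}{2s'^2}\Big),$$

where $c_d$ depends only on $d$. Thus a feasible partition, with uniform mixing weights, gives log-likelihood at least

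$$nc_d-d(\ln2)\Phi-nd/2-n\ln K.$$

Conversely, given any parameters, assign each unlabeled node to its component of largest density. This shows that the log-likelihood is at most $nc_d-d(\ln2)\Phi+O(nd)$ for the resulting feasible partition.

When $d\ge\ln K$, the two problems therefore agree up to $O(nd)$. The hard Euclidean instances have a coordinate for every unlabeled node, so they satisfy this condition. Points 1 and 3 of Theorem 1 complete the proof. ∎

### F. Lemma 1 and Its Proof

**Lemma 1.** *For every node $c$ and level $1\le j\le I$, the first good level $j^*\ge j$ satisfies $\mathbb E[j^*-j]=O(\eta)$.*

**Proof.** At level $i$, at most $P$ seeds lie within $R_i/5$ of $c$. To see this, put $W=B(c,R_i/5+R_{i-1})$. Each such seed $y$ has

$$B(y,R_{i-1})\subseteq W\subseteq B(y,R_i/2).$$

The balls on the left are disjoint. By heaviness, each has at least $|W|/P$ nodes.

We now use the argument of [13]. Let $t\le R_i/16$, and suppose that $\pi_i$ is not constant on $B(c,t)$. Then the first seed $y$ with $\rho(y,c)\le\theta_i+t$ exists, and it has $\rho(y,c)>\theta_i-t$. For the $h$-th nearest seed to play this role, $\theta_i$ must lie in an interval of length $2t$, and that seed must precede all nearer ones. Summing over $h\le P$ gives

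$$\Pr[\pi_i\text{ is not constant on }B(c,t)]\le32(1+\ln P)\,t/R_i.\tag{7}$$

Let $X_i$ count the indices $0\le h<i$ for which $\pi_i$ is not constant on $B(c,3R_h)$. The $X_i$ are independent, and (7) gives $\Pr[X_i\ge x]\le\eta F^{1-x}$ for $x\ge1$. The levels that are not good are covered by the intervals $[i-X_i,i]$ with $X_i\ge1$.

Set $X_i=0$ for $i>I$. If none of the levels $j,\dots,j+k-1$ is good, then

$$Y:=\sum_{i=j}^{j+k-1}2X_i+\sum_{u\ge0}(X_{j+k+u}-u)_+\ \ge\ k.$$

The tail bound gives $\mathbb E4^{X_i}\le1+5\eta$ and $\mathbb E2^{(X_i-u)_+}\le1+3\eta F^{-u}$. Hence $\mathbb E2^Y\le e^{9\eta k}$, and

$$\Pr[j^*-j\ge k]\le\frac{e^{9\eta k}-1}{2^k-1}\le\frac{9\eta k\,e^{9\eta k}}{2^k-1}.$$

Since $e^{9\eta}\le e^{0.45}<2$, the sum over $k\ge1$ is $O(\eta)$. ∎

### G. Lemma 2 and Its Proof

**Lemma 2.** *Let a cover instance with an $(\alpha,T)$-layout be given, with $m\ge T^2\bar C$. One can construct a number $\Phi_0$ and an instance of Problem 1 with $\bar C$ novel classes, range $2^{18T^2}$ and $n=\Theta(m2^{30T^2})$ nodes, such that:*

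- *if the cover instance is perfect, then $\Phi^*\le\Phi_0+O(n)$;*
- *if it is $\varepsilon$-deficient, then $\Phi^*\ge\Phi_0+(\varepsilon/30)\,n\log\alpha-O(n)$.*

*The implied constants are absolute. The time is polynomial in $n$ and the input length. The instance is Euclidean if the layout is.*

**Proof.** Let $N$ be the number of triples, so that $m\le N\le3m$. Greedily give each element $e$ a color $\chi_e\in\{6,12,\dots,T\}$, so that distinct elements within distance $2\alpha$ have different colors. Put $\tau=1$ and

$$\beta=2^T,\qquad w=\beta^{30T},\qquad h_g=10T+\frac16\sum_{e\in g}\chi_e\quad\text{for each triple }g.$$

**Construction.** Each node $x$ gets a vector $\varphi(x)$ and an *anchor* $\mathrm{an}(x)$, which is an element. Vectors $\mathbf 1_\bullet$ with different subscripts are orthonormal.

- For each triple $g$ and each $e\in g$, create a *group* $S_{g,e}$ of $w$ unlabeled nodes, with $\varphi(x)=\beta^{\chi_e}\mathbf 1_x+\beta^{h_g}\mathbf 1_{g,e}+\beta^{15T}\mathbf 1_g$. All three groups of $g$ are anchored at one fixed element of $g$.
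- For each element $e$, create a seen class with $\beta^{2\chi_e}$ labeled nodes. They have $\varphi=0$ and anchor $e$.
- Create $N-m$ *spare* seen classes with $\beta^{18T}$ labeled nodes each. They have $\varphi=\beta^{16T}\mathbf 1_*$ and an arbitrary common anchor.

Define

$$\rho(x,y)^2=\|\varphi(x)-\varphi(y)\|^2+\beta^{30T}\delta(\mathrm{an}(x),\mathrm{an}(y))^2.$$

This satisfies the triangle inequality, and it is Euclidean if $\delta$ is. The instance has range $\beta^{18T}$, and $3mw\le n\le10mw$. There are at most $5m$ seen classes. In any partition, the labeled nodes contribute between $0$ and $n$ to $\Phi$.

Give each $x\in S_{g,e}$ the price $u_x=14T+\chi_e/2$. Give the class of $e$ the price $p=14T-\chi_e/2$, and each spare class the price $p=12T$. Put

$$\Phi_0=T\Big(\sum_{x\text{ unlabeled}}u_x-w\sum_{a\le C}p_a\Big).$$

The prices satisfy

$$u_x-p_e=\chi_e\ \ (x\in S_{g,e}),\qquad \sum_{e\in g}\sum_{x\in S_{g,e}}(u_x-h_g)=12Tw.\tag{8}$$

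**The perfect case.** For each triple $g$ in an exact cover, give $S_{g,e}$ to the class of $e$. The labels are at distance $O(\beta^{15T})$ from the group, so this cluster has scale $O(\beta^{\chi_e})$.

Give the three groups of each other triple $g$ to a spare class of its own. This cluster has scale $O(\beta^{h_g})$. By (8), $\Phi\le\Phi_0+O(n)$.

**The deficient case.** Take any feasible partition. For a nonempty cluster $A$, write $s(A)=\beta^y$, where $y\ge0$, and let $c$ be its best center. Its *core* is the set of its unlabeled nodes within $\beta^{y+1/2}$ of $c$. At most $|A|/\beta$ nodes of $A$ are farther away. Any two core nodes are at distance below $\beta^{y+1}$.

Let $p_A$ be the price of the class of $A$, with $p_A=0$ if $A$ is novel. Define

$$\mathrm{slack}(A)=wp_A+\sum_{x\in\mathrm{core}(A)}(y-u_x).$$

At most $n/\beta$ unlabeled nodes lie outside the cores. Since $u_x\le15T$ and $15T^2\le\beta$,

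$$\Phi\ge\Phi_0+T\sum_A\mathrm{slack}(A)-n.\tag{9}$$

If the core meets two triples, then $y>15T-1\ge u_x$, so the slack is at least $wp_A$. Otherwise the core has at most $3w$ nodes, and $|A|\le5w$. In particular, a novel cluster always has slack at least $-45Tw$. As $m\ge T^2\bar C$, the novel clusters lower (9) by only $O(n)$.

It remains to consider a seen cluster whose core lies in one triple $g$.

*Case 1: the core meets at least two groups.* Then $y>h_g-1$. Note that $0<u_x-h_g\le4.5T$. If the core has at most $2.5w$ nodes, the slack is at least

$$w\big(12T-2.5(4.5T+1)\big)\ge w.$$

Otherwise at least $w$ core nodes are at distance at least $\beta^{h_g}/2$ from $c$. So $s(A)^2\ge\beta^{2h_g}/20$ and $y\ge h_g-3/T$. By (8),

$$\mathrm{slack}(A)\ge w(p_A-12T)-9w/T.$$

For the class of an element, this is at least $w$. For a spare class it is $-9w/T$, and we call the cluster *regular*.

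*Case 2: the core lies in one group $S_{g,e}$.* If the core has at most $w/2$ nodes, the slack is at least $w(12T-7.25T)\ge w$.

Otherwise at least $w/2$ core nodes are at distance at least $\beta^{\chi_e}/2$ from $c$, since at most one can be closer. So $s(A)^2\ge\beta^{2\chi_e}/40$ and $y\ge\chi_e-3/T$.

Let $L_a$ be the labeled set of $A$, and let $\Delta$ be its distance from the core. Either the whole core or all of $L_a$ is at distance at least $\Delta/2$ from $c$. Since $|L_a|\le w/2$,

$$s(A)^2\ge|L_a|\Delta^2/(20w).\tag{10}$$

Any lower bound $y_0$ on $y$ with $y_0\le u_x$ gives slack at least $w(p_A+y_0-u_x)$. There are four possibilities.

- The class is spare. Then (10) gives $y\ge10T-3/T$, and the slack is at least $w$.
- The class is that of an element $e'$ with $\chi_{e'}\ne\chi_e$. Then $y\ge\max\{\chi_e,\chi_{e'}\}-3/T$. The slack is at least $w(|\chi_e-\chi_{e'}|/2-3/T)\ge w$.
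- The class is that of $e'\ne e$ with $\chi_{e'}=\chi_e$. The anchor of $g$ is at distance at least $2\alpha-2\ge\alpha$ from $e'$. So (10) gives $y\ge\chi_e+(\log\alpha-3)/T$, and the slack is at least $w(\log\alpha-3)/T$.
- The class is that of $e$. The slack is at least $-3w/T$, and we call the cluster *regular*.

Since $T\ge\log\alpha$, every seen cluster has $T\,\mathrm{slack}\ge-9w$, and every irregular one has $T\,\mathrm{slack}\ge w\log\alpha-9w$.

Let $z$ be the number of irregular seen clusters. At least $N-m-z$ spare clusters are regular. Each takes more than $2.5w$ nodes of one triple, which leaves no room there for another regular cluster. At most $m+z$ triples remain. Their groups contain the cores of at least $3m-z$ regular element clusters, at most one per group.

Hence at least $(3m-z)-2(m+z)=m-3z$ triples contain three regular element clusters. These triples are disjoint, because each element has only one cluster. Deficiency gives $z\ge\varepsilon m/3$. Substituting in (9) and using $mw\ge n/10$ proves the lemma. ∎

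## VI. Conclusion

Starting from the variance imbalance identified by Wang et al., we determined the approximability of label-respecting clustering with separate class scales. Under the stated complexity assumptions, the optimal error in $\Phi$ per node is $\Theta(\log\log\log\gamma)$ for polynomial time in general metrics of fixed range $\gamma$. It is $\Theta(\log\log\log n)$ for quasi-polynomial time on Euclidean data of polynomial range.

The algorithm is not intended for practical use, and we have not matched the exponents $c$ and $c'$. We also leave open whether a constant ratio is possible when all seen classes have equally many labels, and whether our ratio can be reached in time polynomial in both $n$ and $\log\gamma$.
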